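# The Price of Anarchy of Client Sampling with Hidden Privacy Budgets in Federated Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Privacy-aware client sampling, as in the FedPCS framework of Yuan and Wang, selects and rewards federated learning (FL) clients according to their privacy budgets. The server cannot observe these budgets: a client can declare a large one and upload pure noise. We determine the best achievable price of anarchy (PoA) when budgets and privacy costs are both hidden, rewards are nonnegative, and the server holds one trusted record. The benchmark is an omniscient server with the same money that knows every cost and dictates every budget.

Consider $N$ clients with arbitrary convex costs, a well-conditioned model with $d$ parameters, and privacy noise that dominates sampling noise. Suppose one client can supply at most a share $s$ of the benchmark's total privacy budget, where $N^{-1/2}\le s\le 1/\mathrm{polylog}$. We prove that the optimal PoA is

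$$\widetilde\Theta\Big(1+\sqrt{N/d}+sN/d\Big).$$

In particular, hidden budgets cost only logarithmic factors when $d\ge N$. The upper bound holds in every equilibrium of a polynomial-time mechanism that does not know the prior. The lower bound holds for all interactive sampling and reward rules. Uniform sampling at an explicit ratio attains the optimum.

## I. Introduction

In private FL, clients perturb their updates before uploading them, so the accuracy of the model depends on how much privacy they give up. Yuan and Wang [1] proposed to use client sampling as an incentive. Their framework, FedPCS, samples and pays each client in proportion to its zero-concentrated differential privacy (zCDP) budget. They argue that this keeps the PoA bounded, while uniform sampling does not.

Such a rule requires the declared budget to be the one actually spent. However, a client can run the protocol on a fabricated dataset. Under FedPCS it then keeps its sampling probability and its reward, and loses no privacy. Checking the noise level does not help, because the noise is genuine. This raises three questions.

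**Key Question 1:** *Can a server that observes neither budgets nor costs train nearly as well as one that knows and controls both?*

**Key Question 2:** *What is the smallest PoA that any sampling and reward rule can guarantee?*

**Key Question 3:** *Which sampling strategy and sampling ratio attain it?*

There are two obstacles. Privacy noise makes a sincere client resemble a free rider. Also, clients cannot be fined, so a reward for improving the model invites harmful gambles unless it includes a large fixed payment, which free riders also collect.

Our contributions are as follows.

- *Rewards for Subspaces:* We pay clients for bringing the span of the uploads closer to the gradient. An extra vector never moves the span away from the gradient, so a fixed payment of about $1/d$ of the server's money suffices. Repeating this step halves the dimension until the problem is small.
- *Convergence in Every Equilibrium:* Uniform sampling at ratio $\tau$ gives PoA $\widetilde O(1/\tau+\tau N/d)$, for every prior and every distribution of convex costs (Theorem 1).
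- *A Matching Lower Bound:* No mechanism has a substantially better worst-case PoA, even if it knows the prior, samples adaptively, and selects its best equilibrium (Theorem 2).
- *Optimal Sampling Ratio:* Up to logarithmic factors, the ratio $\min\{1,\max(s,\sqrt{d/N})\}$ is optimal (Theorem 3).

Section II reviews related work and Section III gives the model. Sections IV and V analyze the mechanism. Section VI proves the lower bound, Section VII determines the sampling ratio, and Section VIII concludes.

## II. Related Work

### A. Client Sampling Strategy for FL

Yuan and Wang [1] study privacy-proportional sampling in a Stackelberg game and measure efficiency by the clients' total profit. Xu *et al.* [2] jointly optimize selection and compensation when privacy sensitivities are private. Fallah *et al.* [3] design optimal mechanisms for acquiring private data from users who may misreport their sensitivities.

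In these works, the agreed privacy level is applied to genuine data. We drop this assumption and optimize over all sampling rules.

### B. Incentive Mechanism Design in FL

Ghosh *et al.* [4] buy unverifiable bits with a trusted analyst and a known prior. The closest work is by Wang *et al.* [5], who allow hidden privacy levels and require nonnegative payments. They find asymptotically optimal payments for a binary state, a known prior, public costs, and a selected equilibrium. Witt *et al.* [6] reward FL updates by peer prediction.

We use several existing ideas. Paying successive participants for improving a shared estimate comes from market scoring rules [7], [8]. Scarce ground truth has been exploited through spot checks [9] and hierarchies of evaluators [10]. Bounding all equilibria through fixed deviations is the smoothness method [11].

To our knowledge, the subspace mechanism is new, as is the tight comparison with an omniscient server when both costs and budgets are hidden.

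## III. System Model and Problem Formulation

### A. Federated Learning Model

A population $P$ on a finite set $\mathcal X$ is drawn from a prior shared by the clients. Given $P$, each of $N$ clients holds $n$ independent records, and the server holds one further independent record $Z$. The goal is to minimize $F(w)=\mathbb E_{X\sim P}f(w,X)$ over $w\in\mathbb R^d$. The assumptions below hold for every $P$ in the support of the prior.

**Assumption 1.** $F$ is $\beta$-smooth, $\|\nabla F\|^2\ge2\mu(F-F^*)$, and $\mu(F(0)-F^*)\le1$. For a known $x_0$, the centered gradient $g_w(x)=\nabla f(w,x)-\nabla f(w,x_0)$ always has norm at most $1$.

Let $\kappa=\beta/\mu\ge1$ and $L=\lceil C_0\kappa\ln(2nNd)\rceil$, where $C_0$ is a sufficiently large absolute constant. A tilde hides fixed powers of $L$. Constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute and do not depend on $C_0$.

### B. $\rho$-zCDP Mechanism

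**Definition 1** ([12]). The *budget* of a randomizer $Q$ is the least $\rho$ such that $D_a(Q(\mathcal D)\,\|\,Q(\mathcal D'))\le a\rho$ for all Rényi orders $a>1$ and all datasets differing in one record.

A client may spend at most $\rho_H$ in total.

**Assumption 2.** $\rho_H\le d/n$, and $\mathrm{Cov}_P(g_w(X))\preceq \mathrm{Id}/(n\rho_H)$ for all $w$.

This says that privacy noise dominates sampling noise in every direction. It is automatic if $\rho_H\le1/n$. It holds for all $\rho_H\le d/n$ if the covariance is at most $\mathrm{Id}/d$.

Adding $\mathcal N(0,\frac{2}{n^2\rho}\mathrm{Id})$ to the local average of $g_w$ spends at most $\rho$ [12]. With $\theta=\mathbb E_Pg_w$ and $\rho\le\rho_H$, the result satisfies

$$\tilde g=\theta+\xi,\qquad \mathbb E\xi=0,\qquad \mathrm{Cov}(\xi)\preceq\frac{3}{n^2\rho}\mathrm{Id}.\tag{1}$$

### C. Problem Formulation

*1) Central Server's Problem in Stage I:* The server commits to a *mechanism* with finitely many rounds. In each round it samples clients and exchanges private messages with them, in any way that depends on the history. Finally it outputs a model $w$ and pays rewards $R_i$ with

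$$0\le R_i\le (nN)^3B,\qquad \mathbb E\sum\nolimits_iR_i\le B.\tag{2}$$

Its *error* $\mathcal E$ is the $3/4$-quantile of $\mu(F(w)-F^*)$.

*2) Clients' Problem in Stage II:* Client $i$ privately knows its *type*, a convex, lower semicontinuous cost $c_i:[0,\rho_H]\to[0,\infty]$ with $c_i(0)=0$. Types are i.i.d. and independent of everything else.

Whenever it is sampled, the client chooses an arbitrary randomizer, based on its type, private coins and past messages, and applies it to its dataset. The server sees only the output. The budgets of these randomizers sum to $\rho_i$, which must be at most $\rho_H$ on every history. The client maximizes $\mathbb E[R_i-c_i(\rho_i)]$. *Equilibrium* means Bayes–Nash equilibrium of this stage.

*3) The Omniscient Benchmark:* The largest total privacy budget that $B$ can compensate is

$$J=\sup\{N\,\mathbb E\varrho(c):\ N\,\mathbb E\,c(\varrho(c))\le B\},$$

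where $\varrho$ ranges over maps from types to $[0,\rho_H]$. We assume $J>0$. By Jensen's inequality, any protocol with expected total privacy cost at most $B$ has $\mathbb E\sum_i\rho_i\le J$.

**Definition 2.** The *benchmark error* is $\mathcal E^*=d/(n^2J)$. The *share* of an instance is $\rho_H/J$. The *PoA* of a mechanism on the instance is the supremum of $\mathcal E/\mathcal E^*$ over its equilibria.

A server that dictates budgets can weight the vectors (1) in proportion to $\rho_i$ and estimate a gradient with mean squared error at most $3d/(n^2\sum_i\rho_i)$. This rate cannot be improved.

**Proposition 1.** *For any cost distribution, there are a loss and a prior satisfying Assumptions 1–2 on which every protocol with $\mathbb E\sum_i\rho_i\le J$ has $\mathcal E=\Omega(\min\{1,\mathcal E^*\})$. This holds even with public types and obedient clients.*

Bounds of this kind are known [13], [14]. Appendix A gives a proof for our model.

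## IV. Mechanism Design and Equilibrium Analysis

### A. The Subspace Mechanism

Fix a sampling ratio $\tau$ with $L^{21}\rho_H/J\le\tau\le1$, and set

$$m=\Big\lfloor\frac{\tau N}{L^2}\Big\rfloor,\quad b=\frac{B}{L^6(d+m)},\quad r^2=L^{24}\Big(\frac1\tau+\frac{\tau N}{d}\Big)\mathcal E^*,\quad q=\frac{r^2}{4m}.$$

Thus $J$ is the only information about costs that the server uses. If $r\ge1$, it outputs $w=0$ and pays nothing. Assume from now on that $r<1$. Since $J\le Nd/n$, we have $r^2\ge1/(nN)$, and hence $\ln(1+4/r^2)\le L$.

The server samples $L^2m$ clients uniformly, divides them into ordered blocks of size $m$, and announces their roles. Starting from $w=0$, it performs $L$ steps

$$w\leftarrow w-\beta^{-1}\big(\hat\theta+\nabla f(w,x_0)\big),$$

where $\hat\theta$ is produced by Algorithm 1 with $g=g_w$.

A *queue* is a sequence of fresh clients. Each is shown $w$, the current subspaces and the current state. It either changes the state or *passes*. For subspaces $W\subseteq V$, let $\Pi$ be the projector onto $V\cap W^\perp$.

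**Algorithm 1: Estimating one gradient**

1. **Audit queue.** With probability $q$, secretly use one block. The state is a point $\phi$ of the unit ball, initially $0$, which each client may replace. Call the last state $Y$.
2. Set $V=\mathbb R^d$ and $D=d$. While $D>L^7$, set $W=\{0\}$ and do the following.
   - **Solo queue.** Each client of one block may add a unit vector of $V\cap W^\perp$ to $W$. If $\dim W>D/4$ at the end, reset $W=\{0\}$.
   - **Team queues.** Form $\lfloor D/4\rfloor$ successive queues of length $m'=\lfloor4m/D\rfloor$ from another block, skipping this step if $m'=0$. A team's state is a unit vector $x\in V\cap W^\perp$, initially arbitrary, which each member may replace. After each team, add a uniformly random one of its states $x_0,\dots,x_{m'-1}$ to $W$. Nothing changes if $W=V$.
   - Set $V\leftarrow W$ and $D\leftarrow D/2$.
3. **Final queue.** Use one block. The state is a point $\phi$ of the unit ball of $V$, initially $0$, which each client may replace. Output a uniformly random one of $\phi_0,\dots,\phi_{m-1}$ as $\hat\theta$.

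We always have $\dim V\le D$. The loop runs at most $L/4$ times, so there are enough blocks.

Rewards are based on the scores in Table I, where $e=\Pi Y$ is the *residual* and $\Phi_t$ is the score after the $t$-th client. For teams, put $\lambda=\sqrt D/L^2$ and $z(x)=\lambda\cos\angle(x,e)$, with $z=0$ if $e=0$.

**Table I: Scores and nominal rewards**

| Queue | Score $\Phi$ | Nominal reward of client $t$ |
|---|---|---|
| Audit | $\lVert g(Z)-\phi\rVert^2$ | $(bd/r^2)(4-\Phi_t)$ |
| Solo | $D\ln(1+\lVert e\rVert^2/r^2)+L^4\dim W$ | $b(\Phi_{t-1}-\Phi_t+L^4)$ |
| Team | $-z(x)/\sqrt{1+z(x)^2}$ | $b(1-\Phi_t)$ |
| Final | $\ln(1+\lVert\Pi_VY-\phi\rVert^2/r^2)$ | $b(L-\Phi_t)$ |

Here $\Pi_V$ projects onto $V$. In an audited step, auditors earn their nominal rewards and the other clients earn $1/q$ times theirs. In an unaudited step nobody earns anything. All payments are made after training.

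The model never depends on $Y$ or $Z$. For the analysis, define $Y$ in every step as the value that the audit would produce. The audit coin is independent of $Y$ and of the other clients' views, so these clients maximize expected nominal reward minus cost.

### B. Equilibrium Analysis

**Lemma 1.** *The mechanism uses polynomially many arithmetic operations and gradient evaluations, satisfies (2) for all strategies, and has an equilibrium.*

**Lemma 2.** *There are a set of "capable" types, of probability $\pi$, and a number $I>0$ such that $k=\pi m$ satisfies*

$$k\ge L^{17},\qquad kI\ge L^{17}d.\tag{3}$$

*For every level $I'\in(0,I]$, a capable client can compute (1) with $\mathrm{Cov}(\xi)\preceq(r^2/I')\mathrm{Id}$ at cost at most $bI'L^{-17}$.*

Both lemmas are proved in Appendix B. Each client is contacted at most once, so the properties of $\xi$ hold conditionally on $P$ and all earlier play. Outside the audit queue, this includes $Y$.

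**Lemma 3.** *Consider a queue of length $M$ in which $\Phi_t$ enters the nominal reward with coefficient $-a$. Suppose a capable client in position $t$ has a move at level $I'$ that lowers the score by at least $\Gamma_t$ in expectation. In every equilibrium,*

$$\mathbb E[\Phi_{t-1}-\Phi_t]\ge\max\Big\{0,\ \pi\Big(\Gamma_t-\frac{bI'}{aL^{17}}\Big)\Big\}.\tag{4}$$

*In particular, when $a=b$,*

$$\frac1M\sum_{t=1}^M\Gamma_t\le\frac{\mathbb E[\Phi_0-\Phi_M]}{\pi M}+\frac{I'}{L^{17}}.\tag{5}$$

*Proof.* The client could always pass. It could also make the given move when capable and pass otherwise. Neither deviation changes the preceding state or the vector against which it is scored. Its equilibrium cost is nonnegative, which gives (4). Summing gives (5). ∎

**Remark 1.** This is the only use of rationality in the upper bound. Clients need only do as well as these two simple strategies.

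## V. Convergence Analysis

The following statements hold in every equilibrium and every gradient step. They are proved in Appendices C–E.

**Lemma 4** (Audit Accuracy). *$\mathbb E\|Y-\theta\|^2\le r^2L^{-6}$.*

**Proposition 2** (Dimension Halving). *Each pass of the loop ends with $\|\Pi_VY-\Pi_WY\|\le r$, except with probability $O(L^{-3})$.*

**Lemma 5** (Final Estimate). *$\|\hat\theta-\Pi_VY\|\le r$, except with probability $O(L^{-3})$.*

Proposition 2 is the main step. When one client carries substantial information, the solo queue succeeds, and the charge $bL^4$ per added vector keeps the span small. When individual clients are too noisy, each team accumulates their information into one useful direction.

**Theorem 1** (Error in Every Equilibrium). *Under Assumptions 1–2, let $L^{21}\rho_H/J\le\tau\le1$. For every prior and every cost distribution, the subspace mechanism satisfies*

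$$\mathrm{PoA}\le L^{25}\Big(\frac1\tau+\frac{\tau N}{d}\Big).$$

*Proof.* If $r\ge1$, the claim follows from $\mu(F(0)-F^*)\le1$. Otherwise, take a union bound over all steps. With probability $1-O(1/L)\ge3/4$, the conclusions of Proposition 2 and Lemma 5 always hold, and so does $\|Y-\theta\|\le r$.

Within one step the subspaces are nested, so the discarded components of $Y$ are orthogonal to each other and to the final $V$. Hence $\|\hat\theta-Y\|^2\le(L/4+1)r^2$, and $\|\hat\theta-\theta\|^2\le Lr^2$.

By smoothness, a step from $w$ to $w'$ satisfies

$$F(w')\le F(w)-\frac{\|\nabla F(w)\|^2}{2\beta}+\frac{\|\hat\theta-\theta\|^2}{2\beta}.$$

Assumption 1 then gives $F(w')-F^*\le(1-1/\kappa)(F(w)-F^*)+Lr^2/(2\beta)$. After $L$ steps,

$$\mu(F(w)-F^*)\le e^{-L/\kappa}+Lr^2/2\le Lr^2.\qquad∎$$

The term $1/\tau$ accounts for the clients left out of the sample. The term $\tau N/d$ accounts for the fixed payments to those in it.

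## VI. Efficiency Limits via Price of Anarchy Analysis

We use three standard facts about zCDP.

- **Group privacy [12].** A randomizer with budget $\rho$ has $D_a\le aj^2\rho$ for all $a\ge1$ on datasets differing in $j$ records.
- **Adaptive composition [15].** Adaptively chosen Rényi bounds whose sum never exceeds a fixed value compose to that value.
- **Conversion [12].** If $D_a(\mathbb P\|\mathbb Q)\le a\rho$ for all $a>1$, then $\mathbb P(A)\le e^\varepsilon\mathbb Q(A)+\delta$ for all events $A$, where $\varepsilon=\rho+2\sqrt{\rho\ln(1/\delta)}$.

**Theorem 2.** *Let $d\le N$, $N^{-1/2}\le s\le1$ and $n\ge10^8N^2$. There are two instances with $\kappa=1$ and share at most $s$, both satisfying Assumptions 1–2, on which every equilibrium of every mechanism has, respectively,*

$$\text{(a)}\ \ \frac{\mathcal E}{\mathcal E^*}=\Omega\Big(\frac{sN}{d}\Big),\qquad\qquad\text{(b)}\ \ \frac{\mathcal E}{\mathcal E^*}=\Omega\Big(\frac{\sqrt{N/d}}{\ln(nN)}\Big).$$

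*Proof.* **Instances.** Let $f(w,x)=\frac12\|w\|^2-\langle w,x\rangle$ and $h=n^{-1/4}$. Draw $v$ uniformly from a $1/16$-separated subset $\mathcal V$ of the unit ball. Each record is independently *marked* with probability $h$. Marked records equal $v$ and the others equal $0$. Thus $F(w)-F^*=\frac12\|w-hv\|^2$.

With probability $\pi$ a client is *willing* and has cost $c(\rho)=\rho$. Otherwise its cost is infinite for $\rho>0$. Put $\rho_H=\bar\rho/(6nh)^2$ and $B=\pi N\rho_H$, with these parameters:

- **(a)** $\mathcal V$ consists of two opposite unit vectors, $\pi=1/(sN)$, and $\bar\rho=s^2N/100$.
- **(b)** $\mathcal V$ is a maximal separated set, so $|\mathcal V|\ge16^d$. Also $\pi=\sqrt{d/N}$ and $\bar\rho=1/(100\ln(nN))$.

In both cases $\rho_H\le1/n$, so Assumption 2 holds. Moreover $J=B$, the share is $1/(\pi N)\le s$, and

$$\mathcal E^*=\frac{36h^2d}{\pi N\bar\rho}.\tag{6}$$

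Let $j_i$ count the marked records of client $i$. A Chernoff bound gives $\Pr(j_i>6nh)\le2^{-6nh}\le(nN)^{-4}$.

**Free riders can imitate willing clients.** Fix an equilibrium. Let $U_i$ be the supremum of client $i$'s expected reward over strategies that ignore its data. These are free for every type, so $\sum_iU_i\le B$. We claim that

$$\mathbb E[R_i\mid i\text{ willing}]\le2U_i+B/N.\tag{7}$$

In case (a), the client guesses $v$, generates a synthetic dataset from its guess, and follows the willing type's strategy. The guess is correct with probability $1/2$, and then the play has its equilibrium distribution. Rewards are nonnegative, so (7) holds.

In case (b), the client follows the willing type's strategy on the all-zero dataset. Condition on all datasets and suppose $j_i\le6nh$. By group privacy and composition, the real and imitated plays have $D_a\le a\bar\rho$. Conversion with $\delta=(nN)^{-4}$ gives $e^\varepsilon\le2$. By (2), the exceptional events contribute at most $2(nN)^{-4}(nN)^3B\le B/N$. This proves (7).

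A willing client can secure nonnegative utility, and an unwilling client spends nothing. Therefore

$$\mathbb E\sum_i\rho_i\le\pi\sum_i\mathbb E[R_i\mid i\text{ willing}]\le3\pi B.$$

**This is too little information.** Condition on $Z$ being unmarked. Let $\mathbb P$ be the joint law of $v$ and the play. Let $\mathbb Q$ be that law when all client records are replaced by $0$. Under $\mathbb Q$ the output is independent of $v$. Convexity, the chain rule and group privacy give

$$\mathrm{KL}(\mathbb P\|\mathbb Q)\le\frac{\mathbb E\sum_ij_i^2\rho_i}{1-h}\le\frac{3\pi^2N\bar\rho+(nN)^{-3}}{1-h}.$$

In case (a) this is at most $0.04$. By Pinsker's inequality, $v$ is identified with $\mathbb P$-probability at most $0.65$. In case (b) it is at most $0.04d$. By Fano's inequality, that probability is at most $(0.04d+\ln2)/(d\ln16)<0.27$. Removing the conditioning adds at most $h\le0.01$.

An excess loss below $h^2/2048$ identifies $v$. Hence $\mathcal E\ge h^2/2048$, and (6) gives both bounds. ∎

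## VII. Optimal Client Sampling Ratio Determination

**Theorem 3** (Optimal PoA). *Let $N^{-1/2}\le s\le L^{-21}$. Over instances satisfying Assumptions 1–2 with share at most $s$, the best worst-case PoA of any mechanism is*

$$\widetilde\Theta\Big(1+\sqrt{N/d}+sN/d\Big).$$

*The upper bound holds for all $n$, and the lower bound for all $n\ge10^8N^2$. The subspace mechanism attains it with uniform sampling at ratio*

$$\tau^*=\min\big\{1,\ \max\big(\sqrt{d/N},\ L^{21}s\big)\big\}.$$

*Proof.* We have $1/\tau^*+\tau^*N/d\le1+2\sqrt{N/d}+L^{21}sN/d$, so Theorem 1 gives the upper bound. For $d\le N$, Theorem 2 gives the lower bound. For $d>N$ the expression is of constant order. Apply Proposition 1 with zero costs and $\rho_H=d/n$, for which the share is $1/N$ and $\mathcal E^*=1/(nN)$. ∎

Thus, when budgets are hidden, sampling on declared budgets or past uploads improves the worst-case PoA by at most a fixed power of $L$. With suitable rewards, uniform sampling is already optimal.

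## VIII. Conclusion

We determined the optimal PoA of private FL with hidden budgets and hidden costs, up to powers of $L$. A server with one trusted record nearly matches an omniscient server when $d\ge N$. When $N$ is polynomially larger than $d$, no mechanism can guarantee this.

The result is asymptotic, and the powers of $L$, which include the condition number, are large and not optimized. The mechanism meets its monetary budget in expectation and relies on rare audits of risk-neutral, non-colluding clients. We leave open strict monetary budgets, collusion, and Non-IID data.

## References

[1] W. Yuan and X. Wang, "A game-theoretic framework for privacy-aware client sampling in federated learning," arXiv:2412.05636.

[2] R. Xu, Y.-J. A. Zhang, and J. Huang, "JSAM: Privacy straggler-resilient joint client selection and incentive mechanism design in differentially private federated learning," arXiv:2602.21844.

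[3] A. Fallah, A. Makhdoumi, A. Malekian, and A. Ozdaglar, "Optimal and differentially private data acquisition: Central and local mechanisms," arXiv:2201.03968.

[4] A. Ghosh, K. Ligett, A. Roth, and G. Schoenebeck, "Buying private data without verification," arXiv:1404.6003.

[5] W. Wang, L. Ying, and J. Zhang, "The value of privacy: Strategic data subjects, incentive mechanisms and fundamental limits," arXiv:1603.06870.

[6] L. Witt, T. Abbasli, K. Toyoda, W. Samek, and L. Klinger, "Knowledge-free correlated agreement for incentivizing federated learning," arXiv:2605.04747.

[7] R. Hanson, "Combinatorial information market design," *Information Systems Frontiers*, 2003.

[8] J. Abernethy and R. Frongillo, "A collaborative mechanism for crowdsourcing prediction problems," *NeurIPS*, 2011.

[9] A. Gao, J. Wright, and K. Leyton-Brown, "Incentivizing evaluation via limited access to ground truth: Peer-prediction makes things worse," preprint, 2016.

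[10] L. de Alfaro, M. Faella, V. Polychronopoulos, and M. Shavlovsky, "Incentives for truthful evaluations," preprint, 2016.

[11] T. Roughgarden, "Intrinsic robustness of the price of anarchy," *J. ACM*, 2015.

[12] M. Bun and T. Steinke, "Concentrated differential privacy: Simplifications, extensions, and lower bounds," *TCC*, 2016.

[13] L. Barnes, W.-N. Chen, and A. Özgür, "Fisher information under local differential privacy," *IEEE JSAIT*, 2020.

[14] A. Auddy, X. Peng, and S. Paul, "Statistical limits and efficient algorithms for differentially private federated learning," arXiv:2605.18656.

[15] V. Feldman and T. Zrnic, "Individual privacy accounting via a Rényi filter," *NeurIPS*, 2021.

[16] L. Brown and R. Purves, "Measurable selections of extrema," *Ann. Statist.*, 1973.

## Appendix A: Proof of Proposition 1

Use the loss of Theorem 2. Draw $\vartheta$ uniformly from $[-h,h]^d$, where $h\le1/2$. A record is $\epsilon/\sqrt d$, where $\epsilon\in\{\pm1\}^d$ has independent coordinates with mean $\vartheta$. Its covariance is at most $\mathrm{Id}/d$, so both assumptions hold. Let $\mathcal T$ consist of the types, coins, $Z$ and all messages.

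Fix $\vartheta$. For one record $\epsilon$ of client $i$, the mutual information between $\epsilon$ and $\mathcal T$ is at most $\mathbb E\rho_i$. To see this, condition on all other records, compare with a fixed value of $\epsilon$, and use the chain rule. Since $\epsilon$ is $1$-subgaussian,

$$\mathbb E\|\mathbb E[\epsilon-\vartheta\mid\mathcal T]\|^2\le2\,\mathbb E\rho_i.$$

The Fisher score of a record has coordinates $(\epsilon_j-\vartheta_j)/(1-\vartheta_j^2)$. Hence the Fisher score $S_i$ of dataset $i$ satisfies $\mathbb E\|\mathbb E[S_i\mid\mathcal T]\|^2\le4n^2\mathbb E\rho_i$.

Reveal the messages one at a time. The datasets remain conditionally independent, so a message changes only its sender's conditional Fisher score. By orthogonality of martingale increments, the Fisher information $\mathcal I$ of $\mathcal T$ has prior-averaged trace at most $4n^2J+2d$. The last term accounts for $Z$.

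Flipping the sign of $\vartheta_j$ changes the law of $\mathcal T$ by at most $\frac12\int_{-h}^h\sqrt{\mathcal I_{jj}}\,d\vartheta_j$ in total variation. Averaged over $j$ and the prior, this is at most $h\sqrt{4n^2J/d+2}$. Choose $h$ to make this $1/20$, so that $h^2=\Theta(\min\{1,\mathcal E^*\})$.

The expected fraction of coordinates with $|\vartheta_j|\ge h/10$ on which $w_j$ fails to have the correct sign is at least $19/40-1/10=3/8$. This fraction is therefore at least $1/10$ with probability greater than $1/4$. On that event the excess loss is at least $h^2/2000$. ∎

## Appendix B: Proofs of Lemmas 1 and 2

*Lemma 1.* The server only computes gradients, projections and orthonormal bases. All nominal rewards are nonnegative. For the solo queue, this holds because adding a vector cannot increase $\|e\|$.

The nominal rewards of a solo queue telescope to at most $b(DL+mL^4)$. Those of a block of teams total at most $2bm$, and those of the final queue at most $bLm$. The audit costs at most $q\cdot4mbd/r^2=bd$ in expectation. One step therefore costs at most $bL^5(d+m)=B/L$ in expectation. No reward exceeds $4mB/r^2\le4nN^2B\le(nN)^3B$.

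A client's payoff depends only on its own strategy and those of earlier clients, so best responses can be chosen in order. Given a client's type and view, its message space is compact and its expected reward is continuous in the message. The randomizers with budget at most $\rho_H$ form a weakly compact set, on which the budget is lower semicontinuous. Utility is thus upper semicontinuous on this set, and it has a measurable maximizer [16]. ∎

*Lemma 2.* Choose a feasible $\varrho$ with $N\mathbb E\varrho\ge J/2$. Types with $c(\varrho)>8B\varrho/J$ contribute at most $J/8$ to $N\mathbb E\varrho$. So do types with $\varrho\le J/(8N)$.

The remaining types contribute at least $J/4$, and their budgets lie in $\lceil\log_2(8N)\rceil$ dyadic intervals. For one interval $(\rho_0,2\rho_0]$, the corresponding types have probability $\pi$ with $N\pi\rho_0\ge J/L$. Call them capable. By convexity, they satisfy $c(\rho)\le8B\rho/J$ for all $\rho\le\rho_0$.

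Put $I=n^2\rho_0r^2/3$. Since $\tau N\ge L^{21}$, we have $m\ge\tau N/(2L^2)$, so $k\ge\tau J/(2L^3\rho_0)$. Now (3) follows from $\tau\ge L^{21}\rho_H/J$ and the identity

$$Jn^2r^2=L^{24}(d/\tau+\tau N).$$

At level $I'$, use (1) with $\rho=3I'/(n^2r^2)\le\rho_0$. The cost is at most $24BI'/(Jn^2r^2)\le24bI'L^{-18}\le bI'L^{-17}$. ∎

## Appendix C: Proof of Lemma 4

Let $\epsilon_t=\mathbb E\|\phi_t-\theta\|^2$. Given $P$, the record $Z$ is independent of $g$ and $\phi_t$. Hence $\mathbb E\Phi_t-\epsilon_t$ does not depend on $t$ or on the auditors' strategies.

Take $I'=\min(I,d)$ and $\gamma=I'/(3dL^6)$. A capable client can move to the projection of $(1-\gamma)\phi_{t-1}+\gamma\tilde g$ onto the unit ball. The mean squared error of this point is at most

$$(1-\gamma)\epsilon_{t-1}+\gamma^2dr^2/I'=(1-\gamma)\epsilon_{t-1}+\gamma r^2/(3L^6).$$

With $a=bd/r^2$, the cost term in (4) is $3\gamma r^2L^{-11}\le\gamma r^2/(3L^6)$. Therefore

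$$\epsilon_t\le(1-\pi\gamma)\epsilon_{t-1}+\pi\gamma\,\frac{2r^2}{3L^6}.$$

We have $\epsilon_0\le1$, and (3) gives $\gamma k\ge L^{11}/3$. So $\epsilon_m\le e^{-L^{11}/3}+2r^2/(3L^6)\le r^2L^{-6}$. ∎

## Appendix D: Proof of Proposition 2

Write $\hat e=e/\|e\|$ when $e\ne0$. A capable client can compute

$$\Pi\tilde g=e+\Pi(\theta-Y)+\Pi\xi.\tag{8}$$

**Case 1: $I\ge L^7$.** We show that the solo queue succeeds. By (4), $\mathbb E\Phi_m\le\mathbb E\Phi_0\le DL$. Thus $\mathbb E\dim W\le DL^{-3}$ before any reset, and a reset has probability at most $4L^{-3}$.

Let $p$ be the probability that $\|Y-\theta\|\le r/4$ and that the residual after the last client, before any reset, has norm at least $r$. Residual norms never increase along the queue. At every position, therefore, the event

$$\|e\|\ge r,\qquad\|Y-\theta\|\le r/4\tag{9}$$

has probability at least $p$.

Take $I'=\min(I,D)\ge L^7$, and let a capable client add the direction of (8). Condition on the past and suppose (9) holds. By the Chebyshev and Markov inequalities, with probability at least $1/2$,

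$$|\langle\xi,\hat e\rangle|\le2r/\sqrt{I'}\le r/4,\qquad\|\Pi\xi\|\le2r\sqrt{D/I'}.$$

Then (8) has component at least $r/2$ along $\hat e$, and its orthogonal component has norm at most $\frac94r\sqrt{D/I'}$. Its squared cosine with $e$ is therefore at least $I'/(22D)$.

With $u=\|e\|^2/r^2\ge1$, the logarithmic part of the score falls by

$$D\ln\frac{1+u}{1+u(1-\cos^2)}\ge\frac{Du\cos^2}{1+u}\ge\frac{I'}{44}.$$

This part never rises, so we may take $\Gamma_t=pI'/88-L^4$. By (3), $kI'\ge L^{17}D$. Now (5) gives

$$\frac p{88}\le\frac{L^4}{I'}+\frac{DL}{kI'}+L^{-17}=O(L^{-3}).$$

Lemma 4 gives $\Pr(\|Y-\theta\|>r/4)\le16L^{-6}$. The teams can only shrink the residual further, which settles this case.

**Case 2: $I<L^7$.** We show that the teams succeed. Take $I'=\min(I,1)$. By (3), $kI'\ge L^{10}d$. In particular $m\ge D$, so $m'\ge m/D$ and $\pi m'\ge L^{10}/I'$.

Fix one team. Its residual $e$ does not change while it runs. Let $S(x)=z(x)/\sqrt{1+z(x)^2}$, which is an increasing function of $\cos\angle(x,e)$. Define

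$$p_t=\Pr\big(\|e\|\ge r,\ |z(x_{t-1})|\le1\big).$$

Choose $\gamma$ so that $\gamma\lambda=I'L^{-7}$. From the unit state $x$, a capable client can move to the direction of $x+\gamma\Pi\tilde g/r$. If $e=0$, the score does not change, which is consistent with the bounds below. So suppose $e\ne0$.

Put $\chi=\mathbf 1\{\|e\|\ge r\}$. Adding a nonnegative multiple of $\hat e$ cannot decrease $S$. By (8), the new value of $S$ is thus at least $S(x+\Delta)$, where

$$\Delta=\gamma\big(\chi\hat e+\Pi(\theta-Y)/r+\Pi\xi/r\big).$$

The vectors involved are nonzero almost surely because of the Gaussian noise.

Define the linear map $Ay=(\lambda\langle y,\hat e\rangle,y)$ and the function $\psi(y)=y_1/\|y\|$. Then $S=\psi\circ A$ and $\|Ax\|\ge1$. For $\|y\|\ge1$ we have $\|\nabla\psi(y)\|\le1$ and

$$\psi(y+y')\ge\psi(y)+\langle\nabla\psi(y),y'\rangle-O(\|y'\|^2).$$

This follows from Taylor's theorem if $\|y'\|\le1/2$, and from $|\psi|\le1$ otherwise. Apply it with $y=Ax$ and $y'=A\Delta$. There are four contributions.

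- **Signal.** The derivative of $S$ at $x$ along $\hat e$ is $\lambda(1-z^2/\lambda^2)(1+z^2)^{-3/2}$. It is nonnegative. Since $\lambda^2\ge2$, it is at least $\lambda/6$ when $|z|\le1$. The expected contribution is at least $\gamma\lambda p_t/6$.
- **Audit error.** We have $\|A\|\le\sqrt2\lambda$. By Lemma 4, the expected contribution is at least $-\sqrt2\gamma\lambda L^{-3}$.
- **Noise.** The term linear in $\xi$ has mean zero.
- **Remainder.** Since $\lambda^2\le D$ and $I'\le1$,
$$\mathbb E\|A\Delta\|^2=O\big(\gamma^2\lambda^2+\gamma^2(\lambda^2+D)/I'\big)=O(\gamma^2D/I')=O(\gamma\lambda L^{-3}).$$

So we may take $\Gamma_t=I'L^{-7}\big(p_t/6-O(L^{-3})\big)$. The score lies in $[-1,1]$, so the right side of (5) is at most $3I'L^{-10}$. It follows that $\frac1{m'}\sum_tp_t=O(L^{-3})$.

Say that a team *fails* if $\|e\|\ge r$ and its selected state has $|z|\le1$. Each team fails with probability $O(L^{-3})$.

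Suppose the last residual has norm greater than $r$. Then every team that did not fail multiplied $\|e\|^2$ by at most $1-\lambda^{-2}=1-L^4/D$. Initially $\|e\|\le1$, so there are at most $DL^{-4}\ln(1/r^2)\le DL^{-3}$ such teams. Hence at least half of the $\lfloor D/4\rfloor$ teams failed. By Markov's inequality, this has probability $O(L^{-3})$. ∎

## Appendix E: Proof of Lemma 5

Here $\dim V\le L^7$. Take $I'=\min(I,1)$ and $\gamma=I'L^{-10}$. A capable client can move from $\phi$ to the projection of $(1-\gamma)\phi+\gamma\Pi_V\tilde g$ onto the unit ball of $V$.

Let $u$ and $u'$ be the values of $\|\Pi_VY-\phi\|^2/r^2$ before and after this move. Conditionally on the past, convexity and the covariance bound give

$$\mathbb Eu'\le(1-\gamma)u+\gamma\|Y-\theta\|^2/r^2+\gamma L^{-3}.$$

Also $\ln(1+u)-\ln(1+u')\ge(u-u')/(1+u)$. Put $p_t=\Pr(\|\Pi_VY-\phi_{t-1}\|>r)$. By Lemma 4, we may take

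$$\Gamma_t=\gamma\big(p_t/2-L^{-6}-L^{-3}\big).$$

The score lies in $[0,L]$, and $kI'\ge L^{17}$ by (3). The right side of (5) is therefore at most $2I'L^{-16}=2\gamma L^{-6}$. Hence

$$\Pr(\|\hat\theta-\Pi_VY\|>r)=\frac1m\sum_{t=1}^mp_t=O(L^{-3}).\qquad∎$$
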